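# SHARP SEMICONCAVITY OF THE VALUE FUNCTION UNDER STATE CONSTRAINTS FOR UNIFORMLY CONVEX HAMILTONIANS

Claude

*Autonomous unpublished manuscript*

The value function $v$ of a state constrained problem, with or without a semiconcave exit cost, is studied in a bounded $C^{1,1}$ domain. If the Hamiltonian is semiconvex and uniformly convex in the gradient, in a joint sense, then $v-Cd^{4/3}$ is semiconcave with a linear modulus, where $d$ is the distance from the boundary, smoothed in the interior. The exponent is optimal. For pure state constraints and $C^2$ data the exponent becomes $3/2$, and the best modulus of $v$ itself is either linear or of order $r^{1/2}$. The first case occurs exactly when no characteristic reaches the boundary from inside. Mere convexity is not enough: if the velocity set is a cube of high dimension, the nonsmooth part of $v$ can be an arbitrary Lipschitz function of one variable.

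## 1. Introduction.

Let $\Omega\subset\mathbb R^n$ be a bounded open set with boundary $\Gamma$ of class $C^{1,1}$, and consider the system

$$\dot y(t)=f(y(t),\alpha(t)),\qquad y(0)=x\in\overline\Omega, \tag{1.1}$$

where $\alpha$ is a measurable function with values in a control set $B$. Trajectories must stay in $\overline\Omega$. They may be stopped at any time $\sigma$ such that $y(\sigma)\in\Gamma$, or run forever. Given $\lambda>0$, the value function is

$$v(x)=\inf_{\alpha,\sigma}\Big\{\int_0^\sigma e^{-\lambda t}L(y(t),\alpha(t))\,dt+e^{-\lambda\sigma}g(y(\sigma))\Big\}, \tag{1.2}$$

the last term being omitted if $\sigma=+\infty$. For finite $g$ this is an exit time problem. For $g\equiv+\infty$ it is Soner's problem with pure state constraints [19]. In both cases $v$ is a viscosity solution of

$$\lambda v+F(x,\nabla v)=0,\qquad F(x,p)=\sup_{a\in B}\,[-f(x,a)\cdot p-L(x,a)]. \tag{1.3}$$

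The finer analysis of $v$ rests on semiconcavity with a linear modulus, that is, on the local concavity of $v-C|x|^2$. This property gives second derivatives almost everywhere, a gradient of bounded variation and a description of the singular set (see [12]). It is usually proved by comparing an optimal trajectory with two neighbouring ones, and the proof breaks down when these leave $\overline\Omega$.

For exit time problems the difficulty was overcome in [11], assuming that $L$ is bounded away from zero and that $g$ has a small Lipschitz constant. Cannarsa and Pignotti [10] then considered the model

$$f(x,a)=a,\qquad B=\{|a|\le1\},\qquad L=L(x), \tag{1.4}$$

with $L$ Lipschitz and semiconcave. They proved that $v$ is semiconcave if $L\ge0$, $L=0$ on $\Gamma$, and either $\lambda$ is large or $\Omega$ is convex. They also pointed to the underlying open problem: to find conditions under which a state constrained value function is semiconcave. Counterexamples were known, together with a positive result in dimension one [9].

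The main later advance is due to Cannarsa, Capuani and Cardaliaguet [8]. For finite horizon problems with a regular, uniformly convex Lagrangian in a $C^2$ domain, they obtained semiconcavity with the fractional modulus $Cr^{1/2}$. The same modulus holds, and is optimal, for the Riemannian distance around an obstacle [1], [3] and for a class of Neumann problems [18]. As for the linear modulus, Han and Tu [17] bounded the local semiconcavity constant by $C/d$. Han [16] bounded it by $C(1+1/\tau)$, where $\tau$ is the time an optimal trajectory takes to reach $\Gamma$, and deduced a sufficient condition for global semiconcavity for power type Hamiltonians.

These results leave three questions open. What is the second order structure of $v$ at the boundary? Which modulus does a given problem have? Which control systems admit such a theory? We address them for fully controllable systems.

We assume that (1.3) can be written as $H(x,v,\nabla v)=0$, with $H$ superlinear in $p$ and $H-c|p|^2+K(|x|^2+u^2)$ locally convex. No differentiability of $H$ is required. This covers semiconcave Lagrangians, convex or not, and a class of nonlinear systems whose velocity sets have an interior ball property. In particular it covers (1.4), with no condition on the sign or the boundary values of $L$.

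Our first result, Theorem 3.1, says that if $g$ is semiconcave or $g\equiv+\infty$, then

$$v-Cd^{4/3}\ \text{ is semiconcave in }\overline\Omega\text{ with a linear modulus.}$$

Thus the loss of regularity is confined to the normal direction and is removed by one explicit function. No compatibility condition is imposed on $g$. The exponent is optimal already for (1.4) with a smooth finite exit cost.

For pure state constraints and Lipschitz $H_p$, the exponent improves to $3/2$. Moreover, $v$ itself has a linear modulus if and only if no characteristic starting in $\Omega$ reaches $\Gamma$ (Theorem 4.1). If $H$ and $\Gamma$ are of class $C^2$ there is a gap: a value function with modulus $o(r^{1/2})$ has a linear modulus (Theorem 4.2). So the exponent found in [8] is the exact one for every such problem that is not linearly semiconcave.

Finally, we examine the hypothesis itself for $f(x,a)=a$. The interior ball property of $B$ turns out to be necessary for interior estimates that hold for all smooth exit costs and are stable under rotations of $B$ (Theorem 5.1). If the ball in (1.4) is replaced by a cube, then, with $C^k$ data and $n\ge 2k+4$, the constrained value function can reproduce any Lipschitz function of one variable on an open set (Theorem 5.2).

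From [10] we take the idea of perturbing a trajectory symmetrically and running the two perturbed arcs with different clocks. Here the change of clock is coupled with a dilation of the initial arc about one of its points. This produces a normal displacement without changing the velocities.

Section 2 contains the assumptions and the construction of characteristics. Sections 3 and 4 are devoted to the semiconcavity theorems, and Section 5 to the role of the control set. In Section 6 we derive bounds for $\nabla^2v$ and for the level sets of $v$, and a geometric condition for the linear modulus.

## 2. Preliminaries.

We write $B(x,r)$ for closed balls, and $C,c$ for positive constants that may change from line to line. We fix $d\in C^{1,1}(\mathbb R^n)$, positive in $\Omega$ and negative outside $\overline\Omega$, such that $|d|=\operatorname{dist}(\cdot,\Gamma)$ near $\Gamma$. Let $C_1>0$ be a Lipschitz constant for $\nabla d$. If $\Gamma$ is of class $C^k$, $k\ge2$, we take $d\in C^k$.

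There is $r_0>0$ such that, for each $x\in\overline\Omega$, either $B(x,r_0)\subset\Omega$ or

$$|\nabla d|=1\quad\text{and}\quad\nabla d\cdot\nabla d(x)\ge\tfrac12\qquad\text{in }B(x,r_0). \tag{2.1}$$

We set $e_x=0$ in the first case, and $e_x=\nabla d(x)$ otherwise.

A *modulus* is a nondecreasing upper semicontinuous function $\omega\ge0$ with $\omega(0+)=0$. A function $u$ is *semiconcave* in a set, with modulus $\omega$, if

$$su(x)+(1-s)u(z)-u(sx+(1-s)z)\le s(1-s)|x-z|\,\omega(|x-z|) \tag{2.2}$$

for all segments $[x,z]$ in the set and all $s\in[0,1]$. If $\omega(r)=Cr$ we call $u$ *linearly semiconcave*.

We denote by $\nabla^+u$ and $\nabla^-u$ the super- and subdifferential relative to $\overline\Omega$. For semiconcave $u$, the map $\nabla^+u$ is upper semicontinuous with nonempty values in $\Omega$, and $u$ is differentiable where it is single valued [12]. We also set

$$\overline D^2u(x;h)=\limsup_{\varepsilon\to0}\frac{u(x+\varepsilon h)+u(x-\varepsilon h)-2u(x)}{\varepsilon^2}.$$

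The next lemma is elementary. For more general extension results see [2].

**Lemma 2.1.** *Let $u$ be Lipschitz continuous in $\overline\Omega$.*

(i) *If $u$ is semiconcave in $\Omega$ with modulus $\omega$, then for $x\in\Omega$, $p\in\nabla^+u(x)$ and $z\in\overline\Omega$,*

$$u(z)\le u(x)+p\cdot(z-x)+C|z-x|\big(\omega(2|z-x|)+|z-x|\big). \tag{2.3}$$

(ii) *If $\overline D^2u(x;h)\le C|h|^2$ for all $x\in\Omega$ and $h\in\mathbb R^n$, then $u$ has a linearly semiconcave extension to $\mathbb R^n$.*

(iii) *If $1<\gamma<2$ and $\overline D^2u(x;h)\le C\big(|h|^2+d(x)^{\gamma-2}(\nabla d(x)\cdot h)^2\big)$, then $u-C'd^\gamma$ has such an extension for some $C'>0$.*

*Proof.* In (i) we may suppose that $|z-x|$ is small. Let $z'=z+2C_1|z-x|^2e_x$. Since

$$d((1-s)x+sz)\ge(1-s)d(x)+sd(z)-\tfrac12C_1s(1-s)|z-x|^2, \tag{2.4}$$

(2.1) shows that $[x,z']\subset\Omega$. Hence $u(z')\le u(x)+p\cdot(z'-x)+|z'-x|\omega(|z'-x|)$, and (2.3) follows from Lipschitz continuity.

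Under the assumption of (ii), $u-\frac C2|x|^2$ is concave on segments of $\Omega$. So (i) provides, at each point of $\Omega$, a paraboloid of fixed opening and bounded slope that touches $u$ from above in $\overline\Omega$. The infimum of these paraboloids is the required extension.

For (iii), the lower limit of the second difference quotients of $d^\gamma$ is at least $\gamma(\gamma-1)d^{\gamma-2}(\nabla d\cdot h)^2-C|h|^2$. Thus (ii) applies to $u-C'd^\gamma$. $\square$

Our assumption on $H:\mathbb R^n\times\mathbb R\times\mathbb R^n\to\mathbb R$ is the following.

**(H1)** $H(x,u,p)/|p|\to+\infty$ as $|p|\to\infty$, locally uniformly in $(x,u)$. On every ball of $\mathbb R^{2n+1}$, the function $H(x,u,p)-c|p|^2+K(|x|^2+u^2)$ is convex for some $c,K>0$.

The exit cost $g$ is either identically $+\infty$ or locally linearly semiconcave in $\mathbb R^n$.

**Definition 2.2.** Let $v$ be Lipschitz continuous in $\overline\Omega$, with $v\le g$ on $\Gamma$, and let $\Gamma_g=\{x\in\Gamma:v(x)=g(x)\}$. We call $v$ a *solution* if

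$$\begin{aligned}H(x,v(x),p)&\le0&&\text{for }x\in\Omega,\ p\in\nabla^+v(x),\\ H(x,v(x),p)&\ge0&&\text{for }x\in\overline\Omega\setminus\Gamma_g,\ p\in\nabla^-v(x).\end{aligned}$$

Uniqueness of solutions is never used. Unless otherwise stated, constants depend only on $\Omega$, $g$, the Lipschitz norm of $v$ and the local bounds in the assumptions on $H$.

**Proposition 2.3.** *In each of the following cases the value function (1.2) is a solution for a Hamiltonian satisfying* (H1).

(I) *$B=\mathbb R^n$ and $f(x,a)=a$. The cost $L$ is locally linearly semiconcave in $\mathbb R^{2n}$ and superlinear in $a$, locally uniformly in $x$.*

(II) *$B=B_0\times B(0,1)$ with $B_0$ compact, and $f(x,(a,b))=f_0(x,a)+A(x)b$ with $A(x)$ invertible. The maps $f_0$, $A$ and their $x$-derivatives up to order two are continuous, and $f(x,B)$ contains a fixed ball centred at $0$. The cost $L=L(x)$ is Lipschitz and linearly semiconcave in $\overline\Omega$.*

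*Proof.* In both cases the system can follow any arc at a small fixed speed, so $v$ is Lipschitz. By the usual dynamic programming argument ([19], [5, Chapter IV]), $v$ satisfies Definition 2.2 for $\lambda u+F(x,p)$.

To verify the convexity in (H1), it suffices to touch $H$ from below, locally at each point, by a $C^2$ function whose Hessian there is at least $\operatorname{diag}(-K I,cI)$, with locally uniform constants.

In case (I) take $H=\lambda u+F$. Let $a_0$ be a maximizer for $F(x_0,p_0)$. Any supergradient of $L$ at $(x_0,a_0)$ has the form $(\zeta,-p_0)$. Let $K$ be a local semiconcavity constant of $L$. Choosing $a=a_0-(p-p_0)/2K$, we find

$$F(x,p)\ge F(x_0,p_0)-a_0\cdot(p-p_0)-\zeta\cdot(x-x_0)-K|x-x_0|^2+\frac{|p-p_0|^2}{4K}.$$

In case (II) extend $L$ by Lemma 2.1, and let $h(x,p)=\max_B(-f\cdot p)\ge c|p|$. Then $v$ is also a solution for

$$H(x,u,p)=h(x,p)^2-(L(x)-\lambda u)_+^2, \tag{2.5}$$

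and $(L-\lambda u)_+^2$ is locally linearly semiconcave. At $p_0=0$, $h^2$ is touched from below by $c^2|p|^2$.

At $p_0\ne0$ it is touched by $k^2$, where $k=-f_0(x,a_0)\cdot p+|A(x)^Tp|$ and $a_0$ is a maximizer. The second derivatives of $k^2$ are bounded on bounded sets. Moreover, $(k^2)_{pp}=2k_p\otimes k_p+2kk_{pp}\ge cI$ at $(x_0,p_0)$. Indeed, $kk_{pp}$ controls the component orthogonal to $p_0$, while $k_p\cdot p_0\ge c|p_0|$. This gives the required bound. $\square$

From now on $v$ is a solution, extended to a Lipschitz function on $\mathbb R^n$. Let

$$\mathcal L(x,u,a)=\max_p\,[-p\cdot a-H(x,u,p)].$$

This function is convex and superlinear in $a$. It is also locally linearly semiconcave in all its variables. Indeed, if $G$ is the convex function in (H1), then locally

$$\mathcal L=K(|x|^2+u^2)+\frac{|a|^2}{4c}-\min_{|p|\le R}\Big[c\Big|p+\frac a{2c}\Big|^2+G(x,u,p)\Big],$$

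and the minimum is convex in $(x,u,a)$.

Every Lipschitz arc $y$ in $\overline\Omega$ satisfies

$$-\frac d{dt}v(y)\le\mathcal L(y,v(y),\dot y)\quad\text{a.e.} \tag{2.6}$$

For arcs in $\Omega$ this follows by mollifying $v$ and using the convexity of $H$ in $p$. The general case follows by translating short pieces of the arc by $\varepsilon e_x$ and letting $\varepsilon\to0$.

We call $y$ a *characteristic* if equality holds in (2.6). Since $v$ is Lipschitz and $\mathcal L$ is superlinear, all characteristics satisfy $|\dot y|\le M$ with a common $M$. In case (I) with $L$ convex in $a$, they are the optimal trajectories.

**Lemma 2.4.** *From every $x\in\overline\Omega$ there starts a characteristic which is defined on $[0,+\infty)$ or ends at a point of $\Gamma_g$.*

*Proof.* There is $M'$ such that, for $x\in\overline\Omega\setminus\Gamma_g$ and $p\in\nabla^-v(x)$, some $a$ with $|a|\le M'$ satisfies $p\cdot a+\mathcal L(x,v(x),a)\le0$. For large $|p|$ take $a=-p/|p|$. Otherwise take $-a$ in the subdifferential of $H(x,v(x),\cdot)$ at $p$.

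Let $M''$ bound $|\mathcal L(x,v(x),a)|$ for $x\in\overline\Omega$ and $|a|\le M'$. Set

$$\mathcal F(x)=\{(a,l):|a|\le M',\ \mathcal L(x,v(x),a)\le l\le M''\}$$

for $x\notin\Gamma_g$, and $\mathcal F(x)=B(0,M')\times[-M'',M'']$ for $x\in\Gamma_g$. This map is bounded and upper semicontinuous, with compact convex values, and it extends to $\mathbb R^n$ with the same properties.

Let $\varphi(x,z)=v(x)+z$ for $x\in\overline\Omega$, and $\varphi=+\infty$ elsewhere. Every proximal subgradient of $\varphi$ has nonpositive scalar product with some element of $\mathcal F(x)$. By the weak decrease theorem [14, Chapter 4, Theorem 6.1], there is a solution of $(\dot y,\dot z)\in\mathcal F(y)$, starting at $(x,0)$, along which $\varphi\le v(x)$.

Until $y$ meets $\Gamma_g$ we therefore have $v(y(t))+\int_0^t\mathcal L\le v(x)$. Together with (2.6), this shows that $y$ is a characteristic. $\square$

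## 3. Semiconcavity up to the boundary.

**Theorem 3.1.** *Assume* (H1), *and let $v$ be a solution. Then*

$$\overline D^2v(x;h)\le C\Big(|h|^2+\frac{(\nabla d(x)\cdot h)^2}{d(x)^{2/3}}\Big),\qquad x\in\Omega,\ h\in\mathbb R^n. \tag{3.1}$$

*Consequently, for some $C>0$, $v-Cd^{4/3}$ has a linearly semiconcave extension from $\overline\Omega$ to $\mathbb R^n$, and $v$ is semiconcave in $\overline\Omega$ with modulus $Cr^{1/3}$.*

Fix $T\in(0,1]$ with $MT\le r_0/2$. We first estimate the effect of a symmetric perturbation in space and time.

**Lemma 3.2.** *There are $\varepsilon_0,C>0$ with the following property. Let $y$ be a characteristic on $[0,S]$, $S\le T$. Let $\xi:[0,S]\to\mathbb R^n$ be Lipschitz and $\eta:[0,S]\to\mathbb R$ be measurable, with $|\xi|,|\dot\xi|,|\eta|\le\varepsilon_0$ and*

$$|\nabla d(y)\cdot\xi|\le d(y)\quad\text{on }[0,S]. \tag{3.2}$$

*Set $\Delta=v(y+\xi)+v(y-\xi)-2v(y)$ and*

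$$E(\xi,\eta)=\|\xi\|_\infty^2+\|\eta\|_{L^1}^2+\|\dot\xi-\eta\dot y\|_{L^2}^2.$$

*Then $\Delta(0)\le\kappa\Delta(S)+CE(\xi,\eta)$ for some $\kappa\in[1/C,C]$.*

*Proof.* By (3.2), $d(y\pm\xi)\ge-\frac12C_1\|\xi\|_\infty^2$. By (2.1), the arcs

$$y_\pm=y\pm\xi+C_1\|\xi\|_\infty^2\,e_{y(0)}$$

lie in $\overline\Omega$. Put $z=v(y)$, $z_\pm=v(y_\pm)$ and $b=\dot\xi-\eta\dot y$. We run $y_\pm$ with the clock $ds=(1\pm\eta)\,dt$. Then (2.6) gives

$$-\dot z_\pm\le(1\pm\eta)\,\mathcal L\Big(y_\pm,\,z_\pm,\,\dot y\pm\frac b{1\pm\eta}\Big).$$

Let $(l_x,l_u,l_a)(t)$ be a bounded measurable selection of supergradients of $\mathcal L$ at $(y,z,\dot y)$. Since $|y_\pm-y|+|z_\pm-z|\le C\|\xi\|_\infty$, semiconcavity of $\mathcal L$ yields

$$-\dot z_\pm\le(1\pm\eta)\big[\mathcal L(y,z,\dot y)+l_x\cdot(y_\pm-y)+l_u(z_\pm-z)\big]\pm l_a\cdot b+C\big(\|\xi\|_\infty^2+|b|^2\big).$$

Add the two inequalities and use $-\dot z=\mathcal L(y,z,\dot y)$. For $Q=z_++z_--2z$ we obtain

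$$-\dot Q\le l_uQ+C\big(\|\xi\|_\infty^2+|\eta|\,\|\xi\|_\infty+|b|^2\big).$$

Hence $Q(0)\le\kappa Q(S)+CE$ with $\kappa=\exp\int_0^Sl_u$. Finally, $|Q-\Delta|\le C\|\xi\|_\infty^2$. $\square$

Of the next two estimates, the first is a directional form of [16, Proposition 1.1]. It is useful when the boundary is approached slowly, and the second when it is approached fast.

**Lemma 3.3.** *Let $x\in\Omega$, let $y$ be given by Lemma 2.4, and let $\tau\in(0,+\infty]$ be the first time at which $y$ meets $\Gamma$. Write $h_\nu=\nabla d(x)\cdot h$. Then*

$$\overline D^2v(x;h)\le C\big(|h|^2+h_\nu^2/\tau\big). \tag{3.3}$$

*If $\tau\le T$ and $2C_1M^2\tau^2\le d(x)$, then also*

$$\overline D^2v(x;h)\le C\big(|h|^2+h_\nu^2\,\tau^2/d(x)^2\big). \tag{3.4}$$

*Proof.* Restrict $y$ to $[0,S]$, where either $S=T$, or $S<T$ and $y(S)\in\Gamma_g$. Let $\nu(t)=\nabla d(y(t))$. Consider a Lipschitz $\xi$ and a bounded $\eta$ such that

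- $\xi(0)=h$, and $\xi(S)=0$ if $S=T$;
- $\nu\cdot\xi=0$ on $[r,S]$, for some $r<\tau$.

Since $d(y)$ is bounded away from zero on $[0,r]$, Lemma 3.2 applies to $(\varepsilon\xi,\varepsilon\eta)$ for small $\varepsilon$. If $S=T$, then $\Delta(S)=0$. If $S<T$, the points $y(S)\pm\varepsilon\xi(S)$ are within $C\varepsilon^2\|\xi\|_\infty^2$ of $\Gamma$. As $v\le g$ on $\Gamma$, with equality at $y(S)$, semiconcavity of $g$ gives $\Delta(S)\le C\varepsilon^2\|\xi\|_\infty^2$. In both cases

$$\overline D^2v(x;h)\le CE(\xi,\eta). \tag{3.5}$$

If $B(x,r_0)\subset\Omega$, then $\tau>T$, and we conclude by taking $\xi=(1-t/T)h$ and $\eta=0$. Otherwise $|\nu|=1$. For $k\perp\nu(0)$ we then define

$$\zeta_k(t)=(1-t/T)\big(k-(k\cdot\nu(t))\nu(t)\big).$$

We have $\zeta_k(0)=k$, $\nu\cdot\zeta_k=0$ and $|\zeta_k|+|\dot\zeta_k|\le C|k|$.

To obtain (3.3), use (3.5) with $r=\frac12\min\{\tau,T\}$, $k=h-h_\nu\nu(0)$ and

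$$\xi=\zeta_k+h_\nu(1-t/r)_+\nu(0),\qquad\eta=0.$$

To obtain (3.4), choose $r<\tau$ with $d(y(r))=d(x)/2$, and let $w=x-y(r)$. Then $|w|\le M\tau$ and

$$\nu(0)\cdot w\ge\tfrac12d(x)-\tfrac12C_1M^2\tau^2\ge\tfrac14d(x).$$

Set $\beta=h_\nu/(\nu(0)\cdot w)$ and $k=h-\beta w$, so that $k\perp\nu(0)$. Take

$$\xi=\zeta_k+\beta\,(y-y(r))\,\mathbf 1_{[0,r]},\qquad\eta=\beta\,\mathbf 1_{[0,r]}.$$

Now $\dot\xi-\eta\dot y=\dot\zeta_k$, and therefore $E\le C(|h|^2+\beta^2\tau^2)$. Since $|\beta|\le4|h_\nu|/d(x)$, this is (3.4). $\square$

*Proof of Theorem 3.1.* If $d(x)$ is bounded away from zero, so is $\tau$, and (3.3) applies. Let $d(x)$ be small. If $\tau\ge d(x)^{2/3}$, then (3.1) follows from (3.3). If $\tau<d(x)^{2/3}$, the conditions for (3.4) hold and $\tau^2/d(x)^2<d(x)^{-2/3}$.

The remaining assertions follow from Lemma 2.1 (iii), since $d^{4/3}\in C^{1,1/3}(\overline\Omega)$. $\square$

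**Remark 3.4.** The exponent $4/3$ cannot be increased. Consider (1.4) with $n\ge2$, $\lambda=1$, $L\equiv1$ and $g(x)=1-\exp(-x_1-|x|^2)$. Let $\Omega$ be smooth, convex, and equal to $\{x_n>0\}$ near $0$. Then $v=1-e^{-V}$, where

$$V(x)=\min_{z\in\Gamma}\big(|x-z|+z_1+|z|^2\big).$$

Let $x=re_n$ with $r$ small. The quantity to be minimized is at least $|z|^2$, and it is at most $\frac32r^{4/3}$ for $z=-r^{2/3}e_1$. So a minimizer satisfies $|z|\le2r^{2/3}$, whence

$$V(re_n)\ge\sqrt{|z|^2+r^2}-|z|\ge r^{4/3}/5.$$

Thus $v(re_n)$ is of exact order $r^{4/3}$. Dividing (2.2) on $[re_n,0]$ by $s$ and letting $s\to0$, we get $\omega(r)\ge cr^{1/3}$.

This example uses a finite exit cost. We do not claim that $4/3$ is optimal under (H1) when $g\equiv+\infty$.

**Remark 3.5.** Taking $g$ equal to the trace of $v$, we see that Theorem 3.1 holds for every Lipschitz viscosity solution in $\Omega$ whose trace has a linearly semiconcave extension. This condition on the trace is clearly necessary too.

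## 4. The modulus of semiconcavity under state constraints.

In this section $g\equiv+\infty$, so every characteristic can be continued to $[0,+\infty)$. Besides (H1) we assume:

**(H2)** $H_p$ exists and is locally Lipschitz continuous in $(x,u,p)$.

The model (1.4) satisfies (H2), because (2.5) reads $H=|p|^2-(L-\lambda u)_+^2$. Since $\lambda v\le L$, for $L\in C^2$ we may drop the positive part, and then $H\in C^2$.

Let $\mathcal R$ be the set of points of $\Omega$ from which some characteristic reaches $\Gamma$ in finite time.

**Theorem 4.1.** *Assume* (H1), (H2) *and $g\equiv+\infty$. Then $v-Cd^{3/2}$ has a linearly semiconcave extension from $\overline\Omega$ to $\mathbb R^n$, for some $C>0$. Moreover, the following are equivalent:*

(a) *$v$ is linearly semiconcave in $\overline\Omega$;*

(b) *$\mathcal R$ is empty;*

(c) *$\mathcal R$ has Lebesgue measure zero.*

**Theorem 4.2.** *Assume in addition that $H$ and $\Gamma$ are of class $C^2$. If $v$ is not linearly semiconcave in $\overline\Omega$, then every semiconcavity modulus $\omega$ of $v$ satisfies*

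$$\liminf_{r\to0^+}\frac{\omega(r)}{\sqrt r}>0.$$

Given a characteristic $y$, we write $\delta(t)=d(y(t))$. The first part of the next lemma is known for smoother data [7]. The second part follows the proof of [10, Theorem 5.1].

**Lemma 4.3.** *Characteristics are of class $C^{1,1}$, with $|\ddot y|+|\ddot\delta|\le C$ a.e. If $t>0$ and $y(t)\in\Omega$, then $v$ is differentiable at $y(t)$, and $p=\nabla v(y(t))$ satisfies*

$$H(y,v(y),p)=0,\qquad\dot y=-H_p(y,v(y),p). \tag{4.1}$$

*Proof.* Put $\ell(x,a)=\mathcal L(x,v(x),a)$. By (H1) and (H2), on bounded sets $\ell$ is uniformly convex in $a$, and $\ell$, $\ell_a$ are Lipschitz.

Let $[t_0,t_1]$ have small length $r$, and let $q$ be the mean of $\dot y$ on it. By (2.4) and (2.1), the arc

$$\bar y(t)=y(t_0)+(t-t_0)q+C_1M^2(t-t_0)(t_1-t)\,e_{y(t_0)}$$

lies in $\overline\Omega$. It has the same endpoints as $y$. For $\zeta=y-\bar y$ we have

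$$\ell(y,\dot y)-\ell(\bar y,\dot{\bar y})\ge c|\dot\zeta|^2+\ell_a(y(t_0),q)\cdot\dot\zeta-Cr|\dot\zeta|-C|\zeta|.$$

By (2.6) the left-hand side has nonpositive integral. Hence $\int|\dot\zeta|^2\le Cr\int|\dot\zeta|$, and so $\int_{t_0}^{t_1}|\dot y-q|^2\le Cr^3$. By Campanato's criterion [6], $\dot y$ is Lipschitz with a uniform constant. The same then holds for $\dot\delta=\nabla d(y)\cdot\dot y$.

If $y(t)\in\Omega$, there is $p\in\nabla^+v(y(t))$ by Theorem 3.1. Comparing $v(y(t-s))$ with $v(y(t))$ as $s\to0^+$ gives $\ell(y,\dot y)\le-p\cdot\dot y$. Also $H(y,v(y),p)\le0$. Thus $H(y,v(y),p)=0$, and $p$ is the unique maximizer in the definition of $\ell(y,\dot y)$. $\square$

Since $\delta\ge0$ on $[0,+\infty)$, the lemma implies $\dot\delta\ge-C\sqrt\delta$. If $y$ meets $\Gamma$ at a time $\tau>0$, it also gives

$$\dot\delta(\tau)=0,\qquad\delta(0)\le C\tau^2. \tag{4.2}$$

We show next that a modulus for $v$ limits the speed at which characteristics approach $\Gamma$.

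**Lemma 4.4.** *Let $v$ be semiconcave with modulus $\omega$. Let $y$ be a characteristic that starts in $\Omega$ and first meets $\Gamma$ at time $\tau<+\infty$. Then, with a constant $C'$ that may depend on $y$,*

$$-\dot\delta(t)\le C'\big(\omega(C'\delta(t))+\delta(t)\big) \tag{4.3}$$

*for all $t<\tau$ close to $\tau$.*

*Proof.* Every $z\in\Gamma$ is a limit of points $x_j\in\Omega$ lying on characteristics at positive times. Let $p'$ be a limit point of $\nabla v(x_j)$. Then (2.3) holds at $z$ with slope $p'$. By (4.1) and the inequality $\dot\delta\ge-C\sqrt\delta$,

$$H_p(z,v(z),p')\cdot\nabla d(z)\le0. \tag{4.4}$$

Restarting $y$ if necessary, we assume $\tau\le T$. Fix $N\ge1$, to be chosen below, and let $t\in[\tau/2,\tau)$ be close to $\tau$. Write

$$x=y(t),\quad\delta=\delta(t),\quad\nu=\nabla d(x),\quad p=\nabla v(x),\quad R=\omega(4N\delta)+\delta.$$

Let $z=x-\delta\nu\in\Gamma$, let $p'$ be as above, and set $q=p'-p$. Constants $C'$ may depend on $N$ and $\tau$.

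Let $k\perp\nu$ with $|k|\le N\delta$. For $t$ close to $\tau$ we have $x\pm k\in\Omega$. Apply Lemma 3.2 on $[0,t]$, with $\eta=0$ and

$$\xi(s)=\frac st\Big(k-\big(k\cdot\nabla d(y(s))\big)\nabla d(y(s))\Big).$$

Since $\Delta(0)=0$, we obtain

$$v(x+k)+v(x-k)-2v(x)\ge-C'\delta^2.$$

On the other hand, (2.3) gives

$$\begin{aligned}v(x-k)&\le v(x)-p\cdot k+C'\delta R,\\ v(x+k)&\le v(z)+p'\cdot(k+\delta\nu)+C'\delta R,\\ v(z)&\le v(x)-\delta\,p\cdot\nu+C'\delta R.\end{aligned}$$

Together these four inequalities yield $q\cdot(k+\delta\nu)\ge-C'\delta R$. Let $q'=q-(q\cdot\nu)\nu$. Optimizing over $k$, we find

$$N|q'|\le q\cdot\nu+C'R=:b.$$

Thus $b\ge0$ and $|q-b\nu|\le b/N+C'R$.

We may suppose that $C'R\le1$, so that $b$ is bounded independently of $N$. By (4.1), (H1) and (H2),

$$H_p(x,v(x),p+q)\cdot\nu\ge-\dot\delta(t)+cb-C\,(b/N+C'R),$$

with $c,C$ independent of $N$. By (4.4), the left-hand side is at most $C\delta$. Choosing $N\ge C/c$ proves (4.3). $\square$

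Suppose now that $H\in C^2$. While it stays in $\Omega$, a characteristic minimizes $\int\mathcal L(y,v(y),\dot y)\,dt$ among nearby arcs with the same endpoints. Since $v$ is Lipschitz and differentiable along it, the Euler–Lagrange equation holds by dominated convergence. So $(y,v(y),\nabla v(y))$ is an integral curve of the $C^1$ vector field $X$ given by

$$\dot x=-H_p,\qquad\dot u=H-p\cdot H_p,\qquad\dot p=H_x+H_up. \tag{4.5}$$

In particular, if $\Gamma\in C^2$, the limit $\ddot\delta(\tau-)$ exists at the first contact time $\tau$.

**Lemma 4.5.** *Let $H$ and $\Gamma$ be of class $C^2$. The points of $\Omega$ from which a characteristic first meets $\Gamma$ with $\ddot\delta(\tau-)=0$ form a set of measure zero.*

*Proof.* Let $j(x)=(x,v(x),\nabla v(x))$. If $v$ is differentiable at $x$, then, by upper semicontinuity of $\nabla^+v$, any characteristic from $x$ follows the solution of (4.5) with initial value $j(x)$ until it meets $\Gamma$.

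By Theorem 3.1, $v$ is locally linearly semiconcave in $\Omega$. Hence, by [15, Chapter 6], $\Omega$ is covered up to a null set by countably many sets $\Omega_i$ of the following kind. On $\Omega_i$ the map $j$ agrees with a $C^1$ map $\tilde\jmath$, and $D\tilde\jmath\,h=(h,\nabla v\cdot h,\nabla^2v\,h)$ with $\nabla^2v$ symmetric. It suffices to argue on one $\Omega_i$.

Let $Y(t,x)$ be the first component of the solution of (4.5) starting at $\tilde\jmath(x)$. Set

$$\phi_0=d(Y),\qquad\phi_1=\partial_t\phi_0=-H_p\cdot\nabla d(Y).$$

Both functions are of class $C^1$ on an open subset of $\mathbb R^{n+1}$. If $x\in\Omega_i$ is one of the points in the statement, then $\phi_m=\partial_t\phi_m=0$ at $(\tau,x)$, for $m=0,1$.

The set $\{\phi_m=0,\ \nabla_x\phi_m\ne0\}$ is a $C^1$ manifold of dimension $n$. Its points with $\partial_t\phi_m=0$ are critical for the projection $(t,x)\mapsto x$. By Sard's theorem in equal dimensions, outside a null set of such $x$ we must have

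$$\nabla_x\phi_0(\tau,x)=\nabla_x\phi_1(\tau,x)=0. \tag{4.6}$$

We show that (4.6) is impossible.

Let $(\xi,\mu,\pi)$ solve the linearization of (4.5) with initial value $D\tilde\jmath(x)h$. A direct computation gives $(\mu-p\cdot\xi)'=H_u(\mu-p\cdot\xi)$, so that $\mu=p\cdot\xi$ at all times. Then

$$\dot\xi=-P\xi-H_{pp}\pi,\qquad\dot\pi=Q\xi+P^T\pi+H_u\pi,$$

for a matrix $P$ and a symmetric matrix $Q$. For two such solutions, $\pi_1\cdot\xi_2-\pi_2\cdot\xi_1$ solves $w'=H_uw$ and vanishes initially. Therefore, as $h$ varies, the pairs $(\xi(\tau),\pi(\tau))$ fill a Lagrangian subspace $\mathcal V$ of $\mathbb R^{2n}$.

Let $\nu=\nabla d(Y(\tau,x))$. The first condition in (4.6) says that $\nu\cdot\xi=0$ on $\mathcal V$. So $(0,\nu)$ is symplectically orthogonal to $\mathcal V$, and hence belongs to it. For the corresponding $h$,

$$\nabla_x\phi_1(\tau,x)\cdot h=-H_{pp}\nu\cdot\nu<0,$$

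which contradicts (4.6). $\square$

*Proof of Theorem 4.1.* By (4.2), $\tau\ge c\sqrt{d(x)}$ in Lemma 3.3. Thus (3.3) gives

$$\overline D^2v(x;h)\le C\Big(|h|^2+\frac{(\nabla d(x)\cdot h)^2}{d(x)^{1/2}}\Big), \tag{4.7}$$

and Lemma 2.1 (iii) proves the first assertion.

Under (a), inequality (4.3) becomes $\dot\delta\ge-C'\delta$. This is incompatible with $\delta(\tau)=0$, so (b) holds. Clearly (b) implies (c).

Assume (c). By (3.3) with $\tau=+\infty$, we have $\nabla^2v\le CI$ almost everywhere. Since $v$ is locally linearly semiconcave, the singular part of its distributional Hessian is nonpositive. The bound therefore holds in the sense of distributions, and (a) follows from Lemma 2.1 (ii). $\square$

*Proof of Theorem 4.2.* By Theorem 4.1, $\mathcal R$ is not a null set. By Lemma 4.5, some characteristic first meets $\Gamma$ with $\ddot\delta(\tau-)=2\kappa\ne0$. Then $\kappa>0$ and, as $t\uparrow\tau$,

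$$\delta\sim\kappa(\tau-t)^2,\qquad-\dot\delta\sim2\sqrt{\kappa\delta}.$$

Since $\delta$ takes all small positive values, (4.3) gives the conclusion. $\square$

**Remark 4.6.** Both alternatives occur. The function $v=\frac23x^{3/2}$ is a solution for $H=p^2-x$ in $(0,1)$, and it is not linearly semiconcave.

For (1.4), characteristics move in $\Omega$ with speed $2(L-\lambda v)$. Under the assumptions of [10] this speed is at most $Cd$, so $\mathcal R=\emptyset$. If $n=1$, then $\mathcal R=\emptyset$ for every Lipschitz, linearly semiconcave $L$ (compare [9]). Indeed, by (4.2) the speed would vanish at the contact point, and it is a Lipschitz function of the position.

**Remark 4.7.** The proofs of (3.1) and (4.7) use the equation only in $B(x,r_0)$, and $r_0$ can be taken arbitrarily small. They therefore apply to Lipschitz solutions of $-v_t+F(t,x,\nabla v)=0$ in a cylinder, away from its ends. One needs $F$ to satisfy (H1), and (H2) for (4.7), with $(t,x)$ in place of $x$. It suffices to take $H=e^{F-p_0}-1+(|(p_0,p)|-R)_+^2$ with $R$ large.

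## 5. The role of the control set.

In this section $f(x,a)=a$, $L=L(x)$, and $B$ is a compact convex set with $0$ in its interior. In the whole space, translation of trajectories shows that $v$ inherits the semiconcavity of $L$, whatever $B$ is. With a boundary the situation is different, even at interior points.

**Theorem 5.1.** *For $n\ge2$ the following are equivalent:*

(a) *$B=B_0+B(0,r)$ for some compact convex $B_0$ and some $r>0$;*

(b) *for all $\lambda>0$ and all $\Omega$, $L$, $g$ of class $C^\infty$, the value functions for the control sets $OB$, with $O$ orthogonal, are locally linearly semiconcave in $\Omega$, uniformly in $O$.*

*Proof.* That (a) implies (b) follows from Proposition 2.3 (II) and Theorem 3.1.

Assume (b), and let $B(0,1/\Lambda)\subset B\subset B(0,\Lambda)$. Take $\lambda=1$, $L\equiv1$ and $g=1-\exp(-Nx_2^2)$. Let $\Omega$ coincide with $\{x_1^2+x_2^2>1\}$ in $B(e_1,1/2)$. Then $v=1-e^{-V}$, where $V=\inf[\sigma+Ny_2(\sigma)^2]$.

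Let $\gamma$ be the gauge of the projection of $OB$ on the $(x_1,x_2)$-plane. Set $z(\theta)=(\cos\theta,\sin\theta)$ and $k(\theta)=\gamma(z'(\theta))$. In $\overline\Omega\cap B(e_1,1/2)$ write $(x_1,x_2)=z(\theta)-lz'(\theta)$ with $l\ge0$, and define

$$W=l\,k(\theta)-\int_0^\theta k.$$

Differentiating, we find $\nabla W=-(\nabla\gamma(z'(\theta)),0)$ almost everywhere. So $W$ decreases at rate at most one along trajectories. The rate is exactly one for a trajectory whose projection follows, at maximal speed, the segment to $z(\theta)$ and then the circle in the positive direction.

Consider the points $x(\theta)=(z(\theta)-\varepsilon z'(\theta),0)$, with $-2\varepsilon\le\theta\le-\varepsilon$. Stopping above $z(0)$ shows that $V(x(\theta))\le3\Lambda\varepsilon$. Choose $\varepsilon$ small and then $N$ large, depending only on $\Lambda$. Nearly optimal trajectories then stay in $B(e_1,1/2)$ and stop above some $z(\beta)$ with $|\beta|\le\varepsilon$. As $\beta\ge\theta$, we conclude that

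$$V(x(\theta))=\varepsilon k(\theta)-\int_0^\theta k+\min_{|\beta|\le\varepsilon}\Big(\int_0^\beta k+N\sin^2\beta\Big).$$

By (b), $k''\le C$ on $(-2\varepsilon,-\varepsilon)$, uniformly in $O$. Varying $O$, we get the same bound on the whole circle, for every planar projection of $B$. The curvature of the boundary of such a projection is at most $k+k''$, hence at most $1/r$ for a fixed $r>0$.

Consequently, if $h_B$ is the support function of $B$, then $h_B(p)-r|p|$ is convex on every two-dimensional subspace. It is therefore convex in $\mathbb R^n$, which is (a). $\square$

For a cube, nothing better than Lipschitz continuity survives in general.

**Theorem 5.2.** *Let $k\ge2$, $n\ge2k+4$, $B=[-1,1]^n$, $\lambda=1$ and $g\equiv+\infty$. There are a bounded domain $\Omega$ of class $C^k$ and a nonempty open set $U\subset\Omega$ with the following property. For every Lipschitz function $\varphi:\mathbb R\to\mathbb R$ there is $L\in C^k(\mathbb R^n)$ such that*

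$$v(x)-e^{x_1}\varphi(x_1-x_2)\quad\text{is real analytic in }U.$$

The proof uses a function with an interval of critical values, in the spirit of Whitney [21]. Let $m=n-2$.

**Lemma 5.3.** *There are a compact set $E\subset[0,1]^m$ and a bounded $\Phi\in C^k(\mathbb R^m)$ with $\Phi(E)=[0,1]$ such that, for every Lipschitz $\varphi$, some $\Psi\in C^k(\mathbb R^m)$ satisfies $\Psi\ge\varphi\circ\Phi$, with equality on $E$.*

*Proof.* Let $E$ consist of the points $z=2\sum_{j\ge1}3^{-j}\epsilon_j$, with $\epsilon_j\in\{0,1\}^m$. Reading $\epsilon_j$ as a digit $[\epsilon_j]$ in base $2^m$, set $\Phi(z)=\sum_j[\epsilon_j]2^{-mj}$. Then $\Phi(E)=[0,1]$. Since $2^m\ge3^{k+1}$,

$$|\Phi(z)-\Phi(z')|\le2^m|z-z'|^{k+1},\qquad z,z'\in E.$$

By Whitney's extension theorem [20, Chapter VI], $\Phi$ and $\varphi\circ\Phi$ extend from $E$ to bounded $C^{k,1}$ functions $\Phi$ and $\Psi_0$, whose derivatives of orders $1,\dots,k$ vanish on $E$. Hence $|\Psi_0-\varphi\circ\Phi|\le C\operatorname{dist}(\cdot,E)^{k+1}$.

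Take $\Psi=\Psi_0+C'\varrho^{k+1}$, where $\varrho$ is the regularized distance from $E$ constructed in [20] and $C'$ is large. $\square$

*Proof of Theorem 5.2.* We use the coordinates $t=x_1$, $s=x_1-x_2$ and $z_i=x_1-x_{i+2}$. Then $\partial_t=\sum_j\partial_{x_j}$. Let

$$U=\{-1<t<0,\ 0<s<1,\ z\in(-1,0)^m\}.$$

Put $b=1+\sup|\Phi|$ and $\hat s=s-\Phi(z)+b(t-3)^2$. In the coordinates $(t,\hat s,z)$, let $\Omega$ be a smooth bounded convex open subset of $\{\hat s>0\}$ containing $[-1,6]\times(0,18b]\times[-1,1]^m$. Then $U\subset\Omega$, and

$$s\ge\Phi(z)\quad\text{on }\overline\Omega\cap\{t=3\}. \tag{5.1}$$

Subtracting a linear function, we may assume that $\varphi$ is nonincreasing. Let $K$ be its Lipschitz constant. Then

$$P(s,z):=\Psi(z)+K(\Phi(z)-s)_+\ge\varphi(s),$$

with equality if $z\in E$ and $\Phi(z)=s$.

Let $\kappa(t)$ be smooth, zero outside $(2,4)$, nondecreasing on $[2,3]$ and equal to $1$ near $3$. Define

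$$R=\begin{cases}(1-\kappa(t))\varphi(s)+\kappa(t)P(s,z),&t\le3,\\ \kappa(t)\Psi(z),&t\ge3.\end{cases}$$

By (5.1), $R$ is Lipschitz in $\overline\Omega$. With $\kappa_0=\kappa'\mathbf 1_{\{t>3\}}$ we have $R_t\ge\kappa_0\Psi$. Equality holds if $t\le2$, and also if $z\in E$ and $\Phi(z)=s$. Now set

$$\Theta=\chi_0(t)+\chi_1(t)s+\chi_2(t)\sum_iz_i,\qquad W=\Theta+e^tR,\qquad L=\Theta-\Theta_t-e^t\kappa_0\Psi,$$

where the smooth nonnegative functions $\chi_j$ are chosen in the following order:

- $\chi_1$ is a large constant for $t\le4$, and vanishes for $t\ge5$;
- $\chi_2$ is a large constant on $[2,4]$, and vanishes outside $(1,5)$;
- $\chi_0$ is nonincreasing, affine with a large negative slope for $t\le5$, and vanishes for $t\ge6$.

These choices give $W_s\ge0$, $W_{z_i}\ge0$ and $W_t+W_s+\sum_iW_{z_i}\le0$ a.e. in $\Omega$. In other words, $\partial_{x_j}W\le0$ for every $j$. Therefore

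$$W+\max_{a\in B}(-a\cdot\nabla W)=W-W_t=\Theta-\Theta_t-e^tR_t\le L\quad\text{a.e.}$$

Integrating along trajectories, as in (2.6), we get $W\le v$.

Given $(t,s,z)\in U$, choose $z^*\in E$ with $\Phi(z^*)=s$. Use $a_1=a_2=1$, so that $\dot t=1$ and $\dot s=0$. Each $\dot z_i$ can be chosen in $[0,2]$, so we can bring $z$ to $z^*$ in unit time. Then keep $z=z^*$ until $t=6$, and rest there.

This trajectory lies in $\overline\Omega$. During the first unit of time $W$ does not depend on $z$. The equality $R_t=\kappa_0\Psi$ holds all along, and $W=L=0$ at the final point. So the derivative of $W$ along the trajectory is always $W-L$, and its cost equals $W(t,s,z)$. Thus

$$v=\chi_0(t)+\chi_1(t)s+e^t\varphi(s)\quad\text{in }U,$$

where $\chi_0$ is affine and $\chi_1$ is constant. $\square$

**Remark 5.4.** Let $\varphi'$ be the indicator function of a set that, like its complement, has positive measure in every interval. Then on no open subset of $U$ is $v$ semiconcave with any modulus, or $\nabla v$ of bounded variation.

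## 6. Some applications.

We return to solutions under (H1). Theorem 3.1 yields second order information up to the boundary, which a fractional modulus does not provide. For $x\in\overline\Omega$, let $\nabla^*v(x)$ be the set of limits of gradients taken at points of $\Omega$. Let $\Sigma(v)$ be the set of points where $\nabla^*v(x)$ is not a singleton.

**Theorem 6.1.** *Under the assumptions of Theorem 3.1:*

(i) *$\nabla v\in BV(\Omega)$, and the trace of $v$ on $\Gamma$ has a linearly semiconcave extension to $\mathbb R^n$;*

(ii) *$\displaystyle\int_{\Sigma(v)}\operatorname{diam}\nabla^*v\ d\mathcal H^{n-1}<+\infty$;*

(iii) *if $|\nabla v|\ge c>0$ a.e., the sets $\{v\le s\}$ have perimeter in $\Omega$ bounded uniformly for all $s\in\mathbb R$.*

*Proof.* Write $v=u+Cd^{4/3}$, with $u$ linearly semiconcave in $\mathbb R^n$. Then $\nabla u\in BV_{\rm loc}(\mathbb R^n)$, while $\nabla d^{4/3}$ is continuous in $\overline\Omega$ and belongs to $W^{1,1}(\Omega)$. This proves (i).

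It also gives $\operatorname{diam}\nabla^*v\le\operatorname{diam}\nabla^+u$. At $\mathcal H^{n-1}$-almost every singular point of $u$, the latter is the size of the jump of $\nabla u$ (see [4], [12]). Hence (ii) holds.

For (iii) let $\psi_\varepsilon=\min\{1,(v-s)_+/\varepsilon\}$. By the Gauss–Green formula,

$$c\int_\Omega|\nabla\psi_\varepsilon|\le\int_\Omega\nabla v\cdot\nabla\psi_\varepsilon\le|\Delta v|(\Omega)+\|\nabla v\|_\infty\mathcal H^{n-1}(\Gamma).$$

Let $\varepsilon\to0$ and use the lower semicontinuity of the total variation. $\square$

For minimum time problems, (iii) bounds the perimeter of the constrained reachable sets in any dimension. A related planar estimate, for time dependent speeds, is due to Cardaliaguet and Marchi [13].

Finally, Theorem 4.1 gives a geometric condition for the linear modulus. Recall that $X$ is the vector field (4.5).

**Theorem 6.2.** *Assume* (H1) *and $g\equiv+\infty$, and let $H$ and $\Gamma$ be of class $C^3$. Suppose that*

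$$X^2d\,(x,v(x),p)\le0\quad\text{whenever }x\in\Gamma\text{ and }Xd\,(x,v(x),p)=0. \tag{6.1}$$

*Then $v$ is linearly semiconcave in $\overline\Omega$.*

*Proof.* Suppose that a characteristic starting in $\Omega$ first meets $\Gamma$ at time $\tau$. For $t<\tau$ close to $\tau$, project $y(t)$ on $\Gamma$. By the uniform convexity of $H$, we can then achieve $Xd=0$ by changing $p=\nabla v(y(t))$ in the normal direction by at most $C(\delta+|\dot\delta|)$. Since $X^2d$ is locally Lipschitz, (6.1) gives

$$\ddot\delta\le C(\delta+|\dot\delta|).$$

Let $w(s)=\delta(\tau-s)$ and $\phi=w+(w')_+$. Then $\phi'\le C\phi$ a.e., and $\phi(0)=0$ by (4.2). So $w$ vanishes near $0$, a contradiction. Hence $\mathcal R=\emptyset$, and Theorem 4.1 applies. $\square$

For the model (1.4), on the set where $Xd=0$ one finds

$$X^2d=4\,\nabla^2d\,p\cdot p+4(L-\lambda v)\,\nabla L\cdot\nabla d.$$

Thus, for data of class $C^3$ and every $\lambda>0$, the constrained value function is linearly semiconcave whenever $\Omega$ is convex and the outer normal derivative of $L$ is nonnegative.

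## REFERENCES

[1] P. Albano - V. Basco - P. Cannarsa, *The distance function in the presence of an obstacle*, Calc. Var. Partial Differential Equations, 61 (2022), Paper No. 13.

[2] P. Albano - V. Basco - P. Cannarsa, *On the extension problem for semiconcave functions with fractional modulus*, Nonlinear Anal., 216 (2022), Paper No. 112669.

[3] P. Albano - P. Cannarsa - C. Sinestrari, *Obstacles and singularities of Riemannian distance functions*, arXiv:2606.24397 (2026).

[4] G. Alberti - L. Ambrosio - P. Cannarsa, *On the singularities of convex functions*, Manuscripta Math., 76 (1992), pp. 421–435.

[5] M. Bardi - I. Capuzzo Dolcetta, *Optimal control and viscosity solutions of Hamilton-Jacobi-Bellman equations*, Birkhäuser, Boston, 1997.

[6] S. Campanato, *Proprietà di hölderianità di alcune classi di funzioni*, Ann. Scuola Norm. Sup. Pisa, 17 (1963), pp. 175–188.

[7] P. Cannarsa - R. Capuani - P. Cardaliaguet, *$C^{1,1}$-smoothness of constrained solutions in the calculus of variations with application to mean field games*, Math. Eng., 1 (2019), pp. 174–203.

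[8] P. Cannarsa - R. Capuani - P. Cardaliaguet, *Mean field games with state constraints: from mild to pointwise solutions of the PDE system*, Calc. Var. Partial Differential Equations, 60 (2021), Paper No. 108.

[9] P. Cannarsa - C. Pignotti, *Optimal control with state constraints: a semiconcavity result*, in "Proceedings of the 38th Conference on Decision and Control", IEEE, New York (1999), pp. 436–441.

[10] P. Cannarsa - C. Pignotti, *Semiconcavity of the value function for an exit time problem with degenerate cost*, Le Matematiche, 55 (2000), Suppl. 2.

[11] P. Cannarsa - C. Pignotti - C. Sinestrari, *Semiconcavity for optimal control problems with exit time*, Discrete Contin. Dynam. Systems, 6 (2000), pp. 975–997.

[12] P. Cannarsa - C. Sinestrari, *Semiconcave functions, Hamilton-Jacobi equations, and optimal control*, Birkhäuser, Boston, 2004.

[13] P. Cardaliaguet - C. Marchi, *Regularity of the eikonal equation with Neumann boundary conditions in the plane: application to fronts with nonlocal terms*, SIAM J. Control Optim., 45 (2006), pp. 1017–1038.

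[14] F.H. Clarke - Yu.S. Ledyaev - R.J. Stern - P.R. Wolenski, *Nonsmooth analysis and control theory*, Springer-Verlag, New York, 1998.

[15] L.C. Evans - R.F. Gariepy, *Measure theory and fine properties of functions*, CRC Press, Boca Raton, 1992.

[16] Y. Han, *Global semiconcavity of solutions to first-order Hamilton-Jacobi equations with state constraints*, arXiv:2205.01615 (2022).

[17] Y. Han - S.N.T. Tu, *Remarks on the vanishing viscosity process of state-constraint Hamilton-Jacobi equations*, Appl. Math. Optim., 86 (2022), Paper No. 3.

[18] H. Mitake - P. Ni, *Optimal semiconcavity with fractional modulus for Hamilton-Jacobi equations with Neumann boundary conditions*, arXiv:2605.23248 (2026).

[19] H.M. Soner, *Optimal control with state-space constraint I*, SIAM J. Control Optim., 24 (1986), pp. 552–561.

[20] E.M. Stein, *Singular integrals and differentiability properties of functions*, Princeton University Press, Princeton, 1970.

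[21] H. Whitney, *A function not constant on a connected set of critical points*, Duke Math. J., 1 (1935), pp. 514–517.
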